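# A SHORT CONVERGENCE PROOF FOR THE INNER ITERATION OF A PRIMAL-DUAL NONMONOTONE TRUST REGION METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gu and Zhao proposed a primal-dual interior point method whose inner iteration combines a nonmonotone trust region test with a line search. We give a short, self-contained proof of their main theorem: if the barrier parameter is fixed, and the primal iterates, the primal scaling matrices and their inverses are bounded, then the iteration terminates or the gradient of the merit function tends to zero. The proof rests on one observation: the nonmonotone reference value, minus a small multiple of the cubed gradient norm, never increases. If the steps also attain a fixed fraction of the optimal model decrease, the same lemmas show that every infinite run has an accumulation point satisfying the second-order necessary conditions for the merit function. The model Hessians may be indefinite.

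*AMS Mathematics Subject Classification:* 90C30, 65K05.

*Key words and phrases:* Penalty-barrier function, trust region method, nonmonotone line search, global convergence.

## 1. Introduction

Multistage asset liability models lead to large nonlinear programs

$$\min_{x\in\mathbb R^n} f(x)\quad\text{s.t.}\quad c_i(x)=0\ \ (i\in E),\qquad c_i(x)\ge0\ \ (i\in I). \tag{1}$$

Here $E$ and $I$ partition $\{1,\dots,m\}$, and $f$ and the $c_i$ are twice continuously differentiable. With this application in mind, Gu and Zhao [7] proposed a primal-dual interior point method for (1). Its inner iteration fixes $\mu>0$ and minimizes the merit function of Forsgren and Gill [4],

$$Q(\nu)=f(x)+\frac1{2\mu}\sum_{i\in E}\Big[c_i(x)^2+(c_i(x)+\mu\lambda_i)^2\Big]+\mu\sum_{i\in I}\Big[h\Big(\frac{c_i(x)\lambda_i}{\mu}\Big)-\ln c_i(x)\Big], \tag{2}$$

where $\nu=(x,\lambda)\in\mathbb R^{n+m}$ and $h(t)=t-1-\ln t\ge0$. The function $Q$ is $C^2$ on the open set

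$$\Omega=\{(x,\lambda): c_i(x)>0,\ \lambda_i>0\text{ for all }i\in I\}.$$

We put $Q=+\infty$ outside $\Omega$.

Let $J$ be the Jacobian of $c$, and let $H(x,\lambda)=\nabla^2f(x)-\sum_i\lambda_i\nabla^2c_i(x)$. Put $(\pi_i,w_i)=(-c_i/\mu,\ \mu)$ for $i\in E$ and $(\pi_i,w_i)=(\mu/c_i,\ c_i/\lambda_i)$ for $i\in I$, and let $W=\operatorname{diag}(w_i)$. The quadratic model of $Q$ is built from

$$g=\nabla Q=\begin{pmatrix}\nabla f-J^T(2\pi-\lambda)\\ W(\lambda-\pi)\end{pmatrix},\qquad B=\begin{pmatrix}H(x,\lambda)+2J^TW^{-1}J&J^T\\ J&W\end{pmatrix}. \tag{3}$$

The method is a nonmonotone version of the trust region algorithm of Gertz and Gill [5]. It backtracks along a rejected step, as in Nocedal and Yuan [10]. It measures decrease from the averaged reference value $D_j$ of Gu and Mo [6], a variant of that of Zhang and Hager [15].

The main result of [7], its Theorem 3, says that the gradients $g_j$ tend to zero on an infinite run with bounded primal iterates. Its proof also uses uniform bounds on the scaling, stated as Assumption A below. The analysis contains eleven lemmas and four propositions, six of which refer to [5] for their proofs. It bounds the step lengths and radii from below, assuming uniformly positive definite models, and obtains $\liminf\|g_j\|=0$. It then excludes oscillation of $\|g_j\|$ by dividing the iterations into blocks and following two parts of $Q$ separately.

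For the basic trust region method, the shortest proofs we know also derive the limit from the lower limit through a second argument by contradiction. One selects stretches of iterations over which the gradient norm passes between two thresholds, or the iterates leave a ball, and sums the decrease over each stretch. This goes back to Thomas [14] and Shultz, Schnabel and Byrd [12]; see [3, Theorem 6.4.6] and [9, Theorem 4.6]. It is still the route taken by Rieussec and Bastin [11, Theorems 2.4 and 3.2] and Antil [2, Theorem 4.6].

We replace that argument by a single inequality between consecutive iterates. It shows that, for some $\theta>0$,

$$D_j-\theta\|g_j\|^3\quad\text{is nonincreasing.}$$

Hence $\|g_j\|$ has a limit. One lemma on the radius then identifies the limit and also yields the second-order result. No thresholds or blocks of iterations are needed, nor any lower estimate for the step length or the radius.

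Cubing is a discrete form of the device in Tao's proof [13] that a square-integrable function with bounded derivative tends to zero. A related lemma for sequences appears in Alber, Iusem and Solodov [1]. We have not seen the device applied to trust region methods. The other ingredients are known and are proved here in full: Lemma 1 follows [6, 7, 15], the compactness in Lemma 2 is as in [5], and Lemma 3 is the classical shrinking-radius argument (see [8, 12]).

Section 2 states the algorithm, Section 3 contains the proofs, and Section 4 compares the results with those of [7].

## 2. Nonmonotone trust region algorithm

The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, and $\zeta_{\min}$ the smallest eigenvalue. A subscript $j$ on $Q,g,B,W$ means evaluation at the iterate $\nu_j=(x_j,\lambda_j)$. Iteration $j$ uses a symmetric positive definite $n\times n$ matrix $M_j$ and the quantities

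$$T_j=\operatorname{diag}(M_j,W_j),\quad \|s\|_{T_j}=(s^TT_js)^{1/2},\quad \hat g_j=T_j^{-1/2}g_j,\quad \hat B_j=T_j^{-1/2}B_jT_j^{-1/2}.$$

The model is $\phi_j(s)=g_j^Ts+\frac12s^TB_js$, and $p_j=-\phi_j(s_j)$ is the decrease it predicts for the trial step $s_j$. As in [7, (25) and (26)], this step must satisfy

$$\|s_j\|_{T_j}\le\Delta_j,\qquad \min\{p_j,\,-g_j^Ts_j\}\ \ge\ \chi_j:=\tau\|\hat g_j\|\min\Big\{\Delta_j,\frac{\|\hat g_j\|}{\|\hat B_j\|}\Big\}. \tag{4}$$

The quotient is $+\infty$ if $\hat B_j=0$. For the second-order result only, we also require [7, (13)]:

$$\phi_j(s_j)\le\tau\min\{\phi_j(s):\|s\|_{T_j}\le\Delta_j\}. \tag{5}$$

**Algorithm 1** (Gu and Zhao)

*Step 1.* Choose $\nu_1\in\Omega$, $\Delta_1>0$, $\epsilon\ge0$, $0<\gamma_1<1<\gamma_2$, $\delta\in(0,\frac12)$ and $\eta,\varpi,\xi,\tau\in(0,1)$. Put $D_1=Q_1$ and $j=1$.

*Step 2.* Stop if $g_j=0$ or $\|g_j\|<\epsilon$.

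*Step 3.* Choose $M_j$ and a step $s_j$ satisfying (4).

*Step 4.* If $D_j-Q(\nu_j+s_j)\ge\varpi p_j$, call $j$ *successful* and put $\alpha_j=1$. In that case take $\Delta_{j+1}=\Delta_j$ if $\|s_j\|_{T_j}<\Delta_j$, and $\Delta_{j+1}\in[\Delta_j,\gamma_2\Delta_j]$ if $\|s_j\|_{T_j}=\Delta_j$.

*Step 5.* If $j$ is not successful, let $\alpha_j$ be the largest $\alpha\in\{1,\xi,\xi^2,\dots\}$ with

$$D_j-Q(\nu_j+\alpha s_j)\ge-\delta\alpha g_j^Ts_j, \tag{6}$$

and take $\Delta_{j+1}\in(0,\gamma_1\Delta_j]$.

*Step 6.* Put $\nu_{j+1}=\nu_j+\alpha_js_j$ and $D_{j+1}=\eta D_j+(1-\eta)Q_{j+1}$. Increase $j$ by one and return to Step 2.

In [7] the tolerance is $\epsilon=10^{-6}$, and Step 5 also requires $\Delta_{j+1}\ge\|\nu_{j+1}-\nu_j\|$. We need neither restriction, so every run of the original inner iteration is covered.

## 3. Global convergence

The main theorem has two hypotheses.

**Assumption A.** The sequences $\{M_j\}$ and $\{M_j^{-1}\}$ are bounded.

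**Assumption B.** The primal iterates $x_j$ lie in a compact subset of $\mathbb R^n$.

**Remark 3.1.** Assumption B is the stated hypothesis of [7, Theorem 3]. Assumption A is stated in [7, Proposition 1], on which that theorem depends through [7, Lemma 9]. Without any restriction on $M_j$ the conclusion is false. Take $n=1$, no constraints, $f(x)=x^2/2$, $x_1=2$, $M_j=4^j$ and $\Delta_j=1$. The exact steps $s_j=-2^{-j}$ satisfy (4) with $\tau=\frac12$ and are all successful, but $g_j=x_j\to1$.

Let $S$ be the set of successful indices, and put $\kappa=(1-\eta)\min\{\varpi,\delta\}$. We first record the decrease of the reference value.

**Lemma 1.** *Every line search is finite, and every iterate satisfies $\nu_j\in\Omega$ and $Q_j\le D_j\le Q_1$. Each completed iteration satisfies*

$$D_j-D_{j+1}\ge\kappa\alpha_j\chi_j,\qquad\text{and}\qquad D_j-D_{j+1}\ge\kappa p_j\ \text{ if } j\in S. \tag{7}$$

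*Proof.* Suppose inductively that $\nu_j\in\Omega$ and $Q_j\le D_j$, and that the algorithm does not stop. Then $g_j^Ts_j\le-\chi_j<0$. Since $\Omega$ is open and $\delta<1$, (6) holds for all small $\alpha>0$.

By Step 6, $D_j-D_{j+1}=(1-\eta)(D_j-Q_{j+1})$, so (4) and the tests in Steps 4 and 5 give (7). They also give $Q_{j+1}<D_j$. Hence $\nu_{j+1}\in\Omega$ and $Q_{j+1}\le D_{j+1}\le D_j$. □

Next we collect the bounds that follow from compactness.

**Lemma 2.** *Consider an infinite run satisfying Assumptions A and B. The iterates lie in a compact set $K\subset\Omega$, the sequence $\{D_j\}$ converges, and $\{\Delta_j\}$ is bounded. There are constants $a,C>0$ such that, for all $j$ and $s$,*

$$C^{-1}\|s\|\le\|s\|_{T_j}\le C\|s\|,\qquad \chi_j\ge a\|g_j\|^2\Delta_j. \tag{8}$$

*Proof.* Along the iterates every term of (2) is bounded below, by Assumption B. Since $Q_j\le Q_1$, every term is also bounded above. For $i\in E$ this bounds $\lambda_i$. For $i\in I$ it keeps $c_i$ and $c_i\lambda_i$, and therefore $\lambda_i$, in compact subsets of $(0,\infty)$; here we use that $h\to\infty$ at $0$ and at $\infty$. Thus the closure $K$ of $\{\nu_j\}$ is a compact subset of $\Omega$. The decreasing sequence $D_j\ge\min_KQ$ therefore converges.

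The continuous functions $g,B,W,W^{-1}$ are bounded on $K$. Together with Assumption A, this gives the constant $C$ and bounds $\hat g_j$ and $\hat B_j$. The radius grows only after a successful step to the boundary of the trust region, and then

$$\Delta_{j+1}\le\gamma_2\|\nu_{j+1}-\nu_j\|_{T_j}\le\gamma_2C\operatorname{diam}K.$$

So some $\beta\ge1$ bounds all of $\Delta_j$, $\|\hat g_j\|$ and $\|\hat B_j\|$. Both entries of the minimum defining $\chi_j$ are then at least $\Delta_j\|\hat g_j\|/\beta^2$. Since $\|\hat g_j\|\ge\|g_j\|/C$, we may take $a=\tau/(\beta C)^2$. □

Fix $r>0$ so small that the compact set $K_r=\{\nu:\operatorname{dist}(\nu,K)\le r\}$ lies in $\Omega$. On $K_r$ the Hessian $\nabla^2Q$ is bounded and uniformly continuous. In particular, $g$ has a Lipschitz constant $L>0$ on $K$: use the mean value inequality for points at distance at most $r$, and boundedness of $g$ for the others.

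The last lemma serves both the first-order and the second-order theorem.

**Lemma 3.** *On an infinite run satisfying Assumptions A and B, $\liminf p_j/\Delta_j=0$. If also $B_j-\nabla^2Q(\nu_j)\to0$, then $\liminf p_j/\Delta_j^2=0$.*

*Proof.* Let $k=1$ for the first claim and $k=2$ for the second. Suppose that $p_j\ge\sigma\Delta_j^k$ for some $\sigma>0$ and all large $j$. By (7) and the radius rules, for all large $j$, successful or not,

$$\Delta_{j+1}\le\gamma_1\Delta_j+\gamma_2\Big(\frac{D_j-D_{j+1}}{\kappa\sigma}\Big)^{1/k}=\gamma_1\Delta_j+o(1).$$

The radii are bounded and $\gamma_1<1$, so taking upper limits gives $\Delta_j\to0$.

Since $\|s_j\|\le C\Delta_j$, the segment from $\nu_j$ to $\nu_j+s_j$ eventually lies in $K_r$. Taylor's theorem gives

$$Q_j-Q(\nu_j+s_j)=p_j+\tfrac12s_j^T\big(B_j-\nabla^2Q(\nu_j)\big)s_j+o(\Delta_j^2)=p_j+o(\Delta_j^k)=(1+o(1))\,p_j.$$

As $D_j\ge Q_j$ and $\varpi<1$, every large $j$ is successful. The positive radii are then eventually nondecreasing, which contradicts $\Delta_j\to0$. □

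We can now prove the main theorem.

**Theorem 1.** *Under Assumptions A and B, either Algorithm 1 terminates or $\lim_{j\to\infty}\|g_j\|=0$.*

*Proof.* Suppose the run is infinite. By convexity, $u^3-v^3\le3u^2(u-v)$ for all $u,v\ge0$. Also

$$\|g_j\|-\|g_{j+1}\|\le L\|\nu_{j+1}-\nu_j\|\le LC\alpha_j\Delta_j.$$

Put $\theta=\kappa a/(3LC)$. Then (8) and (7) give

$$\theta\big(\|g_j\|^3-\|g_{j+1}\|^3\big)\ \le\ \kappa a\,\alpha_j\|g_j\|^2\Delta_j\ \le\ \kappa\alpha_j\chi_j\ \le\ D_j-D_{j+1}. \tag{9}$$

Thus the bounded sequence $D_j-\theta\|g_j\|^3$ is nonincreasing, and so it converges. Since $D_j$ converges, $\|g_j\|$ converges too. Finally $a\|g_j\|^2\le p_j/\Delta_j$ by (4) and (8), so Lemma 3 shows that the limit is zero. □

The second half of Lemma 3 gives the second-order statement.

**Theorem 2.** *Suppose that Assumptions A and B hold and that every step also satisfies (5). Then either Algorithm 1 terminates or*

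$$\limsup_{j\to\infty}\zeta_{\min}(\nabla^2Q(\nu_j))\ge0.$$

*In the latter case the iterates have an accumulation point $\nu^*\in\Omega$ at which $\nabla Q$ vanishes and $\nabla^2Q$ is positive semidefinite.*

*Proof.* Suppose the run is infinite. Differentiating $g$ gives

$$\nabla^2Q=\begin{pmatrix}H(x,2\pi-\lambda)+2J^TUJ&J^T\\ J&V\end{pmatrix},$$

where $U$ and $V$ are diagonal, with entries $(u_i,v_i)=(1/\mu,\ \mu)$ for $i\in E$ and $(u_i,v_i)=(\mu/c_i^2,\ \mu/\lambda_i^2)$ for $i\in I$. Where $g=0$ we have $\lambda=\pi$, hence $U=W^{-1}$, $V=W$ and $\nabla^2Q=B$. By Theorem 1, the continuous function $B-\nabla^2Q$ therefore vanishes at every accumulation point of $\{\nu_j\}$. Since $K$ is compact, $B_j-\nabla^2Q(\nu_j)\to0$.

Let $d_j$ be an eigenvector of $B_j$ for $\zeta_{\min}(B_j)$, with $\|d_j\|=\Delta_j/C$ and with its sign chosen so that $g_j^Td_j\le0$. Then $\|d_j\|_{T_j}\le\Delta_j$, and (5) gives

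$$-p_j\le\tau\phi_j(d_j)\le\frac{\tau\Delta_j^2}{2C^2}\,\zeta_{\min}(B_j).$$

By Lemma 3, $\limsup\zeta_{\min}(B_j)\ge0$, and so the same holds for $\nabla^2Q(\nu_j)$. To obtain $\nu^*$, take a subsequence that attains this upper limit and converges in $K$. □

The lower-limit statement used in [7] as an intermediate step was not needed above. Under Assumption A it follows from Theorem 1, even without Assumption B.

**Corollary 1.** *Suppose that Assumption A holds, $\{Q_j\}$ is bounded below and $\{\hat B_j\}$ is bounded. Then either Algorithm 1 terminates or $\liminf\|\hat g_j\|=0$.*

*Proof.* Otherwise the run is infinite and $\chi_j\ge\sigma\min\{\Delta_j,1\}$ for some $\sigma>0$. Since $D_j\ge Q_j$ is bounded below, (7) gives $\sum_{j\in S}\min\{\Delta_j,1\}<\infty$, and hence $\sum_{j\in S}\Delta_j<\infty$. Summing the radius rules yields

$$(1-\gamma_1)\sum_{j\le N}\Delta_j\le\Delta_1+\gamma_2\sum_{j\in S}\Delta_j\qquad\text{for every }N.$$

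Because $\|x_{j+1}-x_j\|\le\|M_j^{-1}\|^{1/2}\Delta_j$, the sequence $\{x_j\}$ is bounded. Theorem 1 and (8) now give $\hat g_j\to0$, a contradiction. □

## 4. Concluding remarks

Theorem 1 is the main theorem of Gu and Zhao [7, Theorem 3], with its scaling hypothesis made explicit. Theorem 2 gives [7, Theorem 2], whose hypothesis $B_j-\nabla^2Q(\nu_j)\to0$ is here proved rather than assumed.

Two further conditions used in [7] have been removed. One is uniform positive definiteness of $\hat B_j$, which would exclude negative curvature from the outset. The other is a bound for $\nabla^2Q$ on all of $\Omega$, which cannot hold when $I\neq\emptyset$, because $\partial^2Q/\partial\lambda_i^2=\mu/\lambda_i^2$ for $i\in I$. In [7] these conditions supply a lower bound for $\alpha_j$. In (9) the change of the gradient and the decrease of $D_j$ carry the same factor $\alpha_j$, so its size does not matter.

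As in [7], the results concern the minimization of $Q$ for a fixed $\mu$. They do not assert that the whole sequence of iterates converges, and they do not treat the outer iteration $\mu\to0$.
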